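# The Price of Kernel Selection in Tests for Nonparametric Functions with Unknown Covariate Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the worst-case cost of kernel selection in testing whether a regression function is zero. The responses are bounded, the covariate and error distributions are unknown, and the class of alternatives is arbitrary. We study tests that maximize a standardized kernel U-statistic over candidate kernels. The candidates may depend on the covariates and on auxiliary randomization, and critical values come from moment bounds and a union bound. We prove that if any test detects the class with $n$ binary responses, then such a kernel test detects it with $O(n^{3/2})$ observations. The exponent $3/2$ is sharp: for some high-dimensional linear alternatives, all such tests need at least a constant times $n^{3/2}/\log^3 n$ observations. Kernels of any fixed higher order also incur a polynomial loss. In contrast, $O(n)$ observations always suffice if one kernel is learned from all the covariates and part of the responses, and is tested on the remaining responses. The upper bounds are existence results, with no claim of computational efficiency.

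*Key words and phrases:* Hanson–Wright inequality; High-dimensional covariates; Kernel selection; Minimax testing; Sample splitting; U-statistic

## 1. Introduction

Kernel tests are widely used to detect an association between a trait and a complex covariate, such as a gene set, an image or a curve. The distribution of such a covariate is rarely known, and it usually cannot be estimated from the available sample. We consider independent and identically distributed observations from
$$
Y_i=h(\mathbf X_i)+\epsilon_i,\qquad E(\epsilon_i\mid \mathbf X_i)=0, \tag{1.1}
$$
where $\mathbf X_i$ has an unknown distribution $P$ on an arbitrary measurable space. The hypothesis of interest is
$$
H_0:h=0\quad\text{vs}\quad H_1:h\neq0. \tag{1.2}
$$

He et al. (2023) tested (1.2) with a kernel U-statistic that applies to both high-dimensional and functional covariates. To increase its power, they selected the kernel with the largest estimated signal-to-noise ratio (SNR), and they regularized the kernel matrix using the observed covariates. Their work raises the question of how far these two devices can go. If every kernel and every covariate-dependent regularization is available, can SNR maximization match the best test?

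Positive answers are known for particular classes. Baraud et al. (2003) and Schrab et al. (2023) aggregated quadratic tests over smoothness classes. Hagrass et al. (2024) and Sang et al. (2026) studied spectral regularization under source conditions. For arbitrary alternatives, Abdalla et al. (2026) studied the detection radius of a Gaussian mean shift, and a later preprint (arXiv:2612.47594) determined that radius up to constants. Those two works assume a completely known null distribution.

A related question is whether the kernel should be selected on a separate part of the sample. Gretton et al. (2012) split the data, as did He et al. (2023) in their application. Gerber et al. (2023) proved that split-sample classifier tests are minimax for several standard classes. Kübler et al. (2020) and Schrab et al. (2023) avoided splitting in order to save power.

This paper answers both questions for arbitrary classes of pairs $(P,h)$ with bounded responses. Suppose that some test succeeds with $n$ binary responses. Selection on the full sample, calibrated by moments and a union bound, then succeeds with $O(n^{3/2})$ observations, and this cannot be improved by more than a factor $\log^3 n$. Learning the kernel on a split sample succeeds with $O(n)$ observations. No condition is placed on the dimension, the smoothness, or the eigenvalues and eigenfunctions of any kernel. To our knowledge, the exponent $3/2$ and the polynomial gap between the two strategies are new.

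The main tool is a probabilistic inequality. It implies that $N$ dependent signs which satisfy a Hanson–Wright bound look independent on a random set of $cN^{2/3}$ coordinates. Its proof starts from the comparison theorem of van Handel (2025) and a coupling used by Hua et al. (2026).

Section 2 defines the tests. Section 3 gives the upper and lower bounds for selection on the full sample, and Section 4 treats sample splitting. Section 5 contains a discussion. All proofs are in the supplementary material that follows it.

## 2. Alternative classes and test statistics

An alternative is a pair $(P,h)$ with $|h|\le1$ $P$-almost surely. Let $\mathcal C$ be any class of alternatives on a common covariate space. We use the following conditions.

- **(C1)** The responses satisfy $|Y_i|\le1$.
- **(C2)** There is a possibly randomized test $\varphi$, based on $n$ observations with $Y_i\in\{-1,1\}$, such that for every $(P,h)\in\mathcal C$ it rejects with probability at most $1/3$ under $(P,0)$ and at least $2/3$ under $(P,h)$.

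Under (C1), the errors may be heteroscedastic and their distribution is otherwise unrestricted. The benchmark in (C2) only has to handle binary responses. The smallest $n$ in (C2) is therefore at most the minimax sample size under (C1).

If the model has an unknown intercept and $Eh(\mathbf X)=0$, replace each $Y_i$ by $(Y_i-Y_i')/2$, where $Y_i'$ is an additional independent response. This gives (1.1) with $h/2$ in place of $h$.

Let $N$ be the sample size of the kernel test. For an $N\times N$ kernel matrix $\mathbf K$, let $\mathbf K^0$ be $\mathbf K$ with its diagonal set to zero. Apart from centering and scaling, the statistic of He et al. (2023) is
$$
T(\mathbf Y)=\sum_{i\ne i'}K_{ii'}Y_iY_{i'}=\mathbf Y^T\mathbf K^0\mathbf Y. \tag{2.3}
$$
More generally, write $y_S=\prod_{i\in S}y_i$. A *statistic of order $j$* has the form $T(\mathbf y)=\sum_{1\le|S|\le j}c_Sy_S$.

Let $\boldsymbol\xi$ be uniform on $\{-1,1\}^N$, and put $\|T\|_t=\{E|T(\boldsymbol\xi)|^t\}^{1/t}$ with the coefficients held fixed. For (2.3), the Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives a universal $C_0\ge1$ such that
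$$
\|T\|_t\le C_0\big(\sqrt t\,\|\mathbf K^0\|_F+t\,\|\mathbf K^0\|\big),\qquad t\ge2. \tag{2.4}
$$
Here $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ is the operator norm. We write $|\cdot|$ for the Euclidean norm.

**Definition 1.** A *selection test of order $j$* with nominal level $\alpha$ consists of countably many statistics $T_l$ of order $j$ and numbers $t_l\ge2$ with $\sum_le^{-t_l}\le\alpha$. The coefficients of $T_l$ and the numbers $t_l$ may depend on $\mathbf X_1,\dots,\mathbf X_N$ and on independent randomization. The test rejects $H_0$ if
$$
|T_l(\mathbf Y)|>3\|T_l\|_{t_l}\quad\text{for some } l. \tag{2.5}
$$
It is a *kernel selection test* if every $T_l$ has the form (2.3) with $\mathbf K$ positive semi-definite.

The ratio $T/\|T\|_2$ is an estimated SNR. Rule (2.5) maximizes this ratio, with a higher null moment in the denominator to pay for the search. The definition allows regularized matrices such as $\mathbf K-\mathbf K(N\gamma\mathbf I+\mathbf K)^{-1}\mathbf K$, as well as any kernel learned from the covariates alone.

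Every selection test has level $\alpha$ under (C1), for all $P$. To see this, round each $Y_i$ independently to a sign $\xi_i$ with conditional mean $Y_i$. Under $H_0$, the vector $\boldsymbol\xi$ is uniform given the covariates, and $T_l(\mathbf Y)=E\{T_l(\boldsymbol\xi)\mid\mathbf Y\}$. By the Jensen and Markov inequalities, the $l$-th event in (2.5) has probability at most $3^{-t_l}\le e^{-t_l}$.

**Remark 1:** Any fixed constant larger than $e$ could replace 3 in (2.5), with changes only to the constants below. Some restriction on calibration is needed for the question to be meaningful. With binary responses, the statistic built from $\mathbf K=\mathbf y\mathbf y^T$ attains its maximum only at $\pm\mathbf y$. A union of kernel tests calibrated by exact tail probabilities can therefore encode any sign-symmetric test by listing its rejection points. Our lower bound does not apply to that calibration.

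## 3. Kernel selection on the full sample

### 3.1 A universal upper bound

**Theorem 1.** *Let $\alpha,\beta\in(0,1)$. There is a constant $C$, depending only on $\alpha$ and $\beta$, with the following property. If $\mathcal C$ satisfies (C2) and $N\ge Cn^{3/2}$, then there is a kernel selection test with $N$ observations and nominal level $\alpha$ whose power is at least $1-\beta$ for every $(P,h)\in\mathcal C$ and every response distribution satisfying (C1).*

The candidates are constructed from $\varphi$ and the observed covariates. Hence the kernel test needs no knowledge of $P$ or $h$ that $\varphi$ does not have.

Theorem 1 follows by duality from the next proposition. Let $\mathcal A_N$ be the set of symmetric $N\times N$ matrices $\mathbf A$ with zero diagonal and $\|\mathbf A\|\le1$.

**Proposition 1.** *There is a universal $c>0$ with the following property. Let $\Lambda\ge1$, and let $\mathbf y$ be a finitely supported random vector in $[-1,1]^N$ such that*
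$$
E\exp\big(\Lambda^{-1}\mathbf y^T\mathbf A\mathbf y-\|\mathbf A\|_F^2\big)\le2\quad\text{for all }\mathbf A\in\mathcal A_N. \tag{3.6}
$$
*Then, with $\eta=c\Lambda^{-1}N^{-1/3}$,*
$$
\sum_{S\subset\{1,\dots,N\}}\eta^{|S|}(Ey_S)^2\le6. \tag{3.7}
$$

**Remark 2:** Condition (3.6) concerns only quadratic forms, while (3.7) controls interactions of every order. The sum in (3.7) equals $E\prod_i(1+\eta y_iy_i')$, where $\mathbf y'$ is an independent copy of $\mathbf y$. The usual bound by $E\exp(\eta\,\mathbf y^T\mathbf y')$ requires $\eta=O(N^{-1/2})$, even for independent signs. It would give only $N\asymp n^2$ in Theorem 1.

### 3.2 A matching lower bound

**Theorem 2.** *Fix $j\ge2$ and $\beta\in(0,1)$. There are $c>0$ and $n_0$ such that, for each $n\ge n_0$, there is a finite class $\mathcal C_n$ with the following properties.*

*(i) The covariates lie in $\{-1,0,1\}^p$ with $p\le n^{5(j+1)}$, and every $h$ is linear.*

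*(ii) Condition (C2) holds, with a test based on one statistic of order $j+1$.*

*(iii) Suppose a selection test of order $j$ and nominal level $\alpha$ uses at most*
$$
c\,(n/\log^2n)^{1+1/j} \tag{3.8}
$$
*observations with binary responses. Then its power is at most $\alpha+\beta$ against some member of $\mathcal C_n$.*

For $j=2$, the bound (3.8) is $cn^{3/2}/\log^3n$. Thus the worst-case exponent for kernel selection is exactly $3/2$. For larger $j$, the theorem shows that no fixed order removes the polynomial loss.

**Remark 3:** The covariates in the construction resemble rare genetic variants. Each informative coordinate is carried by $j+1$ members of a large population. When all the carriers are sampled, the coordinate reveals the product of the signs of their effects. Otherwise it reveals nothing about those signs, because $P$ is unknown. This is the classical parity scheme for secret sharing.

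## 4. Kernel selection with sample splitting

A *split-sample kernel test* divides the observations into a training part and a held-out part, without looking at the responses. It builds one kernel matrix on the held-out part, using all the covariates and the training responses. It then applies (2.5) to the held-out responses with $t_1=2+\log(1/\alpha)$. By conditioning on the training responses, we see that it has level $\alpha$ under (C1).

**Theorem 3.** *Let $\alpha,\beta\in(0,1)$. There is a constant $C$, depending only on $\alpha$ and $\beta$, with the following property. If $\mathcal C$ satisfies (C2) and $N\ge Cn$, then there is a randomized split-sample kernel test with $N$ observations, level $\alpha$ and a kernel of rank at most one, whose power is at least $1-\beta$ for every $(P,h)\in\mathcal C$ and every response distribution satisfying (C1).*

**Remark 4:** Splitting never costs more than a constant factor, whereas (2.5) can cost a factor of order $\sqrt n/\log^3n$. In the example of Theorem 2 with $j=2$, a training response turns a three-way relation into a pairwise relation among held-out responses. A selection test must instead pay for every configuration of the training responses that it searches over.

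The proof of Theorem 3 is elementary. It represents a test as a sequence of bets, a viewpoint familiar from sequential testing (e.g., Shekhar and Ramdas (2024)).

## 5. Discussion

We compared kernel tests with the best possible test for arbitrary alternatives, with bounded responses and an unknown covariate distribution. Under the calibration (2.5), kernel selection and regularization raise the required sample size from $n$ to at most order $n^{3/2}$, and the exponent cannot be lowered. Learning the kernel from part of the responses removes the polynomial loss.

These are worst-case statements, so they are consistent with the optimality of aggregation over the smoothness classes cited in Section 1. The tests in Theorems 1 and 3 are built from a benchmark test and may take exponential time to compute.

Two questions remain open. We do not know whether the logarithmic factor in Theorem 2 can be removed. For $j\ge3$, we have not proved an upper bound matching the exponent $1+1/j$.

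## Supplementary Materials

### S1. Two lemmas

We use four published results. Let $\gamma$ be the standard normal distribution on $\mathbb R^N$, and let $G\sim\gamma$.

**(F1)** (van Handel (2025).) There is a universal $c_*>0$ with the following property. If $Z$ is centered and $\Pr(|u^TZ|>t)\le2e^{-t^2/2}$ for all unit vectors $u$ and all $t>0$, then $Ef(c_*Z)\le Ef(G)$ for every convex $f$.

**(F2)** (Bakry et al. (2014).) Call a density $e^{-W}$ *$s$-concentrated* if $\nabla^2W\succeq s^{-1}\mathbf I$. Such a density satisfies the logarithmic Sobolev inequality LSI($s$), namely $\mathrm{Ent}(f^2)\le2sE|\nabla f|^2$. These constants add under convolution. If the law of $Z$ satisfies LSI($s$), then $\mathrm{Var}(f)\le sE|\nabla f|^2$ (the Poincaré inequality), and $Ee^{b|Z|^2}<\infty$ for $b<1/(2s)$.

**(F3)** (Bobkov and Götze (1999).) Under LSI($s$), $Ee^{f-Ef}\le Ee^{s|\nabla f|^2}$.

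**(F4)** (Nelson (1973), with Bessel's inequality.) For $f\in L^{4/3}(\gamma)$,
$$
\sum_S3^{-|S|}\Big\{\int f(z)z_S\,d\gamma(z)\Big\}^2\le\|f\|_{L^{4/3}(\gamma)}^2 .
$$

The first lemma is the log-concave martingale coupling used by Hua et al. (2026). We include its proof for completeness.

**Lemma 1.** *Let $x$ be centered and finitely supported, with $Ef(2x)\le Ef(G)$ for all convex $f$. Then $x$ and $G$ can be coupled so that $E(G\mid x)=x$ and the conditional density of $G$ given $x$ is $1$-concentrated.*

*Proof.* Let $x$ take the values $x_a$ with probabilities $\pi_a>0$. For affine functions $\ell_a(z)=u_a+v_a^Tz$, define
$$
\Phi=E\log\sum_a\pi_ae^{\ell_a(G)}-\sum_a\pi_a\ell_a(x_a).
$$
Adding a common affine function to all the $\ell_a$ does not change $\Phi$. We may therefore assume that $\sum_a\pi_a\ell_a=0$. Then $F=\max_a\ell_a$ is convex and nonnegative, and
$$
\sum_a\pi_a\ell_a(x_a)=\tfrac12\sum_a\pi_a\ell_a(2x_a)\le\tfrac12EF(2x)\le\tfrac12EF(G).
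$$
Hence $\Phi\ge\frac12EF(G)+\log\min_a\pi_a$. As a function of the coefficients, $EF(G)$ is continuous and positively homogeneous, and it vanishes only when all $\ell_a=0$. So $\Phi$ attains its minimum.

At a minimizer, let $q_a=\pi_ae^{\ell_a}/\sum_b\pi_be^{\ell_b}$. The first-order conditions are $Eq_a(G)=\pi_a$ and $E\{Gq_a(G)\}=\pi_ax_a$. Given $G$, set $x=x_a$ with probability $q_a(G)$. Each $q_a$ is log-concave, which proves the lemma. ∎

**Lemma 2.** *Let $U\in\mathbb R^N$ be centered, with an $s$-concentrated density and $s\le1/12$. Let $\psi$ be the density of $Z=U+g$, where $g\sim\gamma$ is independent of $U$. Let $\phi$ be the centered normal density with the same covariance as $Z$. Then $\int\phi^2/\psi\le\exp(256s^3N)$.*

*Proof.* Let $m(z)=E(U\mid Z=z)$. The conditional density of $U$ given $Z=z$ is also $s$-concentrated. Its covariance is $\nabla m(z)$, so $0\preceq\nabla m\preceq s\mathbf I$. Its third central moment tensor is $\nabla^2m(z)$.

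Write $\tilde U=U-m(z)$. For symmetric $\mathbf A$, the conditional Poincaré inequality gives $\mathrm{Var}(\tilde U^T\mathbf A\tilde U\mid z)\le4s^2\|\mathbf A\|_F^2$. Therefore
$$
|\mathrm{Cov}(U_i,\tilde U^T\mathbf A\tilde U\mid z)|\le2s^{3/2}\|\mathbf A\|_F .
$$
Maximizing over $\mathbf A$ and summing the squares over $i$ yields $\|\nabla^2m\|_F^2\le4s^3N$.

Let $\ell=\log(\psi/\phi)$, $\Gamma=\mathrm{Cov}(U)$ and $\mathbf L=\Gamma(\mathbf I+\Gamma)^{-1}$. Then $\nabla\ell(z)=m(z)-\mathbf Lz$. Since $0\preceq\mathbf L\preceq s\mathbf I$, we have $\|\nabla^2\ell\|\le s$.

The vector $\mathbf LZ$ is the best linear predictor of $U$, and hence of $m(Z)$. The law of $Z$ satisfies LSI(2). Two applications of the Poincaré inequality give
$$
E|\nabla\ell|^2\le E|m(Z)-(E\nabla m)Z|^2\le2E\|\nabla m-E\nabla m\|_F^2\le16s^3N .
$$

Put $J=E\exp(8|\nabla\ell|^2)$. It is finite because $\nabla\ell$ is $s$-Lipschitz and $8s^2<1/4$. Since $E\ell\ge0$, applying (F3) to $-2\ell$ gives $\int\phi^2/\psi=Ee^{-2\ell}\le J$. Applying (F3) to $8|\nabla\ell|^2$ gives
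$$
J\le e^{128s^3N}E\exp(512s^2|\nabla\ell|^2)\le e^{128s^3N}J^{1/2},
$$
because $512s^2\le4$. The lemma follows. ∎

### S2. Proof of Proposition 1

In this proof, $C$ denotes universal constants.

**Step 1: Coupling.** For a unit vector $u$, the matrix $(uu^T)^0$ belongs to $\mathcal A_N$ and has Frobenius norm at most one. Since $|y_i|\le1$, condition (3.6) gives $E\exp\{(u^T\mathbf y)^2/\Lambda\}\le2e^2$.

Let $\sigma$ be an independent fair sign. By Markov's inequality, $\sigma\mathbf y/(3\sqrt\Lambda)$ satisfies the assumption of (F1). Thus Lemma 1 applies to
$$
x=c_1\sigma\mathbf y/\sqrt\Lambda,\qquad c_1=\min(1,c_*/6).
$$
Take the coupling $(x,G)$ from that lemma, and define
$$
\Sigma=\mathrm{Cov}(G\mid x),\qquad \mathbf D=\mathrm{diag}(\Sigma)-\Sigma .
$$
By (F2), $0\preceq\Sigma\preceq\mathbf I$. Hence $\mathbf D\in\mathcal A_N$ and $\|\mathbf D\|_F^2\le N$.

**Step 2: Concentration of $\mathbf D$.** For symmetric $\mathbf A$ with zero diagonal,
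$$
\mathrm{tr}(\mathbf{DA})=x^T\mathbf Ax-E(G^T\mathbf AG\mid x).
$$
Suppose that $\|\mathbf A\|\le1/8$. Condition (3.6) gives $E\exp(2x^T\mathbf Ax)\le2\exp(4\|\mathbf A\|_F^2)$. Diagonalizing $\mathbf A$ and using $\mathrm{tr}\,\mathbf A=0$ gives $E\exp(-2G^T\mathbf AG)\le\exp(8\|\mathbf A\|_F^2)$. By the Cauchy–Schwarz and Jensen inequalities,
$$
E\exp\{\mathrm{tr}(\mathbf{DA})\}\le\sqrt2\exp(6\|\mathbf A\|_F^2).
$$
In particular, if $\mathbf D'$ is an independent copy of $\mathbf D$, then
$$
E\exp\{\lambda\,\mathrm{tr}(\mathbf{DD}')\}\le\sqrt2\,e^{6\lambda^2N},\qquad0\le\lambda\le1/8. \tag{S.1}
$$

**Step 3: The first comparison.** Let $0<\delta\le1/24$ and $\mathbf V=(1-\delta)\mathbf I+\delta\mathbf D$. Define
$$
Z_2=\sqrt\delta\,G+\mathbf V^{1/2}g,
$$
where $g\sim\gamma$ is independent of $(x,G)$. Given $x$, the vector $Z_2$ has mean $\sqrt\delta\,x$ and covariance $(1-\delta)\mathbf I+\delta\,\mathrm{diag}(\Sigma)$, which is diagonal.

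Given $x$, let $Z_1$ be normal with this mean and covariance. Its coordinates are conditionally independent, so
$$
E(Z_1)_S=\delta^{|S|/2}Ex_S. \tag{S.2}
$$

Let $f_1$ and $f_2$ be the marginal densities of $Z_1$ and $Z_2$ with respect to $\gamma$. Given $x$, the centered vector $U=\sqrt\delta\,\mathbf V^{-1/2}(G-x)$ has a $2\delta$-concentrated density, because $\mathbf V\succeq\mathbf I/2$. Apply Lemma 2 conditionally on $x$, and then use the joint convexity of $(a,b)\mapsto a^2/b$. This gives
$$
\int f_1^2/f_2\,d\gamma\le e^{C\delta^3N}. \tag{S.3}
$$

**Step 4: The second comparison.** We can realize $Z_2$ as $H+R$, where
$$
H=\sqrt\delta\,G+\sqrt{1/2-\delta}\,g_1,\qquad R=(\mathbf I/2+\delta\mathbf D)^{1/2}g_2,
$$
and $g_1,g_2$ are new independent standard normal vectors. The vector $H$ is exactly $\mathcal N(0,\mathbf I/2)$. If $R$ were an independent $\mathcal N(0,\mathbf I/2)$ vector, then $H+R$ would have law $\gamma$. By data processing, it suffices to bound the chi-squared divergence between these two laws of $(H,R)$.

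If $r_{\mathbf A}$ is the density of $\mathcal N(0,\mathbf I+\mathbf A)$ with respect to $\gamma$, then
$$
\int r_{\mathbf A}r_{\mathbf B}\,d\gamma=\det(\mathbf I-\mathbf{AB})^{-1/2}\quad\text{for }\|\mathbf A\|,\|\mathbf B\|<1 .
$$
Consequently,
$$
\int f_2^2\,d\gamma\le E^*\det(\mathbf I-4\delta^2\mathbf{DD}')^{-1/2}\le e^{8\delta^4N}E^*\exp\{2\delta^2\mathrm{tr}(\mathbf{DD}')\}.
$$
Under $E^*$, the pairs $(x,G)$ and $(x',G')$ are conditionally independent copies given $H$. The second inequality follows from the power series of the log determinant and the bound $|\mathrm{tr}(\mathbf{DD}')^k|\le N$.

Under $E^*$, the pair $(G,G')$ is jointly normal with cross-covariance $2\delta\mathbf I$. Moreover, $x$ is independent of $H$ given $G$. So the law underlying $E^*$ has a density $\mathcal M(G,G')$ with respect to the law of two independent copies of $(x,G)$, where $\mathcal M$ is the normal likelihood ratio. A Gaussian integral gives
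$$
E\mathcal M^{1+\delta}=\big\{(1-4\delta^2)^{-\delta/2}(1-4\delta^4)^{-1/2}\big\}^N\le e^{C\delta^3N}.
$$
Apply Hölder's inequality with exponents $1+\delta$ and $(1+\delta)/\delta$, and then (S.1) with $\lambda=2\delta(1+\delta)\le1/8$. We obtain
$$
\int f_2^2\,d\gamma\le e^{C\delta^3N}\big(\sqrt2\,e^{96\delta^2N}\big)^{\delta}\le\sqrt2\,e^{C\delta^3N}. \tag{S.4}
$$

**Step 5: Conclusion.** Choose $\delta=c_2N^{-1/3}$, with $c_2\le1/24$ so small that (S.3) and (S.4) are both at most 2. By Hölder's inequality under $\gamma$,
$$
\|f_1\|_{4/3}^2\le\|f_1/\sqrt{f_2}\|_2^2\,\|\sqrt{f_2}\|_4^2\le2\sqrt2<3 .
$$
Now (F4) and (S.2) give $\sum_S(\delta/3)^{|S|}(Ex_S)^2\le3$. With $\eta=c_1^2\delta/(3\Lambda)$, this says that the terms of (3.7) with $|S|$ even sum to at most 3.

Finally, for an independent copy $\mathbf y'$ of $\mathbf y$,
$$
\sum_S(-\eta)^{|S|}(Ey_S)^2=E\prod_i(1-\eta y_iy_i')\ge0 .
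$$
So the terms with $|S|$ odd also sum to at most 3. ∎

### S3. Proof of Theorem 1

By a majority vote over independent batches, we may assume that $\varphi$ uses $n_1\le C_\beta n$ observations and has both error probabilities at most $\beta/8$. Condition on its auxiliary randomization and on $\mathbf X_1,\dots,\mathbf X_N$.

Let $I$ be a uniformly chosen ordered set of $n_1$ distinct indices. For $\mathbf y\in[-1,1]^N$, let $B(\mathbf y)$ be the probability that $\varphi$ rejects when it is given the covariates indexed by $I$ and independent signs with means $y_i$, $i\in I$. This probability includes the choice of $I$. Define the compact set
$$
\Theta=\{\mathbf y\in[-1,1]^N:B(\mathbf y)-B(\mathbf 0)\ge1/2\}.
$$

Under any $(P,h)\in\mathcal C$, rounding the responses to signs produces the binary model with the same $h$. So, unconditionally, $E\{B(\mathbf Y)-B(\mathbf 0)\}\ge1-\beta/4$. The difference is at most one, and Markov's inequality gives
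$$
\Pr(\mathbf Y\notin\Theta)\le\beta/2. \tag{S.5}
$$
It remains to construct candidates that reject each fixed $\mathbf y\in\Theta$ with probability at least $1-\beta/2$. We may assume that $\Theta$ is nonempty.

Fix $\Lambda\ge1$, to be chosen below, and let $\eta$ be as in Proposition 1. If $N\ge Cn^{3/2}$ with $C$ large enough, then $n_1/N\le\eta/6$. We claim that no finitely supported distribution $\pi$ on $\Theta$ satisfies (3.6).

Suppose that one does. Draw $\mathbf y\sim\pi$ and round it to signs. Let $\chi_I^2$ be the chi-squared divergence of the law of the signs indexed by $I$ from the uniform law. By Parseval's identity and (3.7),
$$
E_I\chi_I^2=\sum_{S\ne\emptyset}\Pr(S\subset I)(E_\pi y_S)^2\le\sum_{S\ne\emptyset}(\eta/6)^{|S|}(E_\pi y_S)^2\le5/6 .
$$
Total variation distance is at most half the square root of the chi-squared divergence. Therefore $E_\pi\{B(\mathbf y)-B(\mathbf 0)\}<1/2$, which contradicts the definition of $\Theta$ and proves the claim.

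Put $Q(\mathbf A,\mathbf y)=\Lambda^{-1}\mathbf y^T\mathbf A\mathbf y-\|\mathbf A\|_F^2$. The function $e^Q$ is continuous on the compact set $\mathcal A_N\times\Theta$. By the claim and the minimax theorem (Sion (1958)), there is a distribution $\nu$ on $\mathcal A_N$ such that
$$
\int e^{Q(\mathbf A,\mathbf y)}d\nu(\mathbf A)\ge2\quad\text{for every }\mathbf y\in\Theta .
$$
The set $\Theta$ is determined by a finite table of zero-one values of $\varphi$, so $\nu$ can be chosen measurably.

For each $\mathbf y\in\Theta$, there is an integer $s\ge1$ with $\nu\{Q(\cdot,\mathbf y)\ge s/2\}\ge e^{-3s}$. Otherwise the integral would be at most $e^{1/2}+\sum_{s\ge1}e^{(s+1)/2-3s}<2$.

Draw $\mathbf A_1,\mathbf A_2,\dots$ independently from $\nu$. Use the positive semi-definite kernels $\mathbf K_l=\mathbf I+\mathbf A_l$ and the numbers $t_l=2+\log(l^2/\alpha)$, which satisfy $\sum_le^{-t_l}\le\alpha$.

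With probability at least $1-\beta/2$, some $l\le\lceil e^{3s}\log(2/\beta)\rceil$ has $Q(\mathbf A_l,\mathbf y)\ge s/2$. For this $l$ we have $t_l\le C_1s$, where $C_1\ge1$ depends only on $\alpha$ and $\beta$. Take $\Lambda=13C_0C_1$. By (2.4),
$$
T_l(\mathbf y)\ge\Lambda(\|\mathbf A_l\|_F^2+s/2)>6C_0(\|\mathbf A_l\|_F^2+t_l)\ge3\|T_l\|_{t_l}.
$$
So the test rejects. Together with (S.5), this proves the theorem. ∎

### S4. Proof of Theorem 2

Let $k=j+1$, and let $N$ be the integer part of (3.8), with $c\le1$ to be chosen. It suffices to treat selection tests with exactly $N$ observations. Set
$$
M=N^3,\quad \lambda=\min(e^{-j}/2,\ \beta/4),\quad m=\lceil4\log N\rceil,\quad \tau=(25j)^{-2},\quad a=\tau/(2m).
$$

**Step 1: A random alternative.** Consider a population $\{1,\dots,M\}$, and generate the following objects.

- Each $k$-element subset is declared an *edge*, independently with probability $\lambda N^{-j}$.
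- Each individual $u$ receives an independent fair sign $s_u$.
- Independently for each edge $e$, signs $(r_{e,u})_{u\in e}$ are drawn uniformly subject to $\prod_{u\in e}r_{e,u}=\prod_{u\in e}s_u$.

Write $\omega$ for all these choices.

The covariate of individual $u$ has $p=M+\binom Mk$ coordinates. The first $M$ form the indicator vector of $u$. The coordinate indexed by a $k$-set $e$ equals $r_{e,u}$ if $e$ is an edge containing $u$, and is zero otherwise.

Let $P_\omega$ be uniform on these $M$ vectors, and let $h_\omega(\mathbf x)=a\sum_{u\le M}s_ux_u$. Then $h_\omega$ is linear and equals $as_u$ at individual $u$. Since $M\le n^{9/2}$, part (i) holds for large $n$.

**Step 2: A test of order $k$.** Let $L=\lceil16a^{-2k}\rceil$. The covariates show which edges lie entirely in the sample. If a sample of size $n$ contains $L$ disjoint edges, choose such edges $e_1,\dots,e_L$ and one observation for each of their members. Reject when
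$$
\sum_{l=1}^L\ \prod_{i\in e_l}X_{i,e_l}Y_i\ge La^k/2 .
$$
If there are no $L$ disjoint edges, accept.

Given the covariates, the summands are independent and lie in $[-1,1]$. They have mean zero under $(P_\omega,0)$ and mean $a^k$ under $(P_\omega,h_\omega)$. By Hoeffding's inequality, both conditional error probabilities are at most $e^{-2}$ when the edges exist.

Let $\mathcal C_n$ consist of those $(P_\omega,h_\omega)$ for which a sample of size $n$ contains $L$ disjoint edges with probability at least $0.9$. Since $0.1+e^{-2}<1/3$, part (ii) holds.

We next show that most $\omega$ give members of $\mathcal C_n$. Average over both $\omega$ and the sample. With probability tending to one, the $n$ individuals are distinct. The number of edges among them is then binomial with mean
$$
\binom nk\lambda N^{-j}\asymp c^{-j}\log^{2k}n .
$$
Because $L\asymp\log^{2k}n$, this mean exceeds $2L$ if $c$ is small enough. The expected number of intersecting pairs of edges is $O(n^{-1}\log^{4k}n)$. Hence there are $L$ disjoint edges with probability tending to one, and Markov's inequality gives
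$$
\Pr\{(P_\omega,h_\omega)\in\mathcal C_n\}\to1. \tag{S.6}
$$

**Step 3: The structure of a sample of size $N$.** Again average over $\omega$. The sampled individuals are distinct except with probability $1/N$. Given that they are distinct, each $k$-subset of the sample is an edge independently with probability $\lambda N^{-j}$.

The expected number of cycles through $l\ge2$ edges in the vertex-edge incidence graph is at most $N^lN^{(k-2)l}(\lambda N^{-j})^l=\lambda^l$. So this graph is a forest except with probability $2\lambda^2$.

Explore the component of a given individual one vertex at a time. Each step examines at most $N^j$ new $k$-sets, and each edge found adds at most $j$ vertices. Thus the component has more than $m$ vertices with probability at most
$$
\Pr\{j\,\mathrm{Bin}(mN^j,\lambda N^{-j})\ge m\}\le e^{-m+m\lambda e^j}\le N^{-2}.
$$

Call the sample *regular* if its individuals are distinct, its incidence graph is a forest, and all its components have at most $m$ individuals. Regularity is determined by the covariates. It fails with probability at most $2\lambda^2+2/N$.

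Condition on regular covariates. An edge that is not contained in the sample contributes only a proper subset of its signs $r_{e,u}$, and these are uniform whatever the $s_u$ are. Therefore the sampled signs $s_u$ are uniform subject to one parity constraint for each edge inside the sample.

It follows that the binary responses are independent across components. On a component $V$, their density with respect to the uniform distribution is $1+f_V$, where
$$
f_V(\mathbf y)=\sum_{F\ne\emptyset}\pm\,a^{|\partial F|}y_{\partial F}.
$$
Here $F$ ranges over sets of edges in $V$, and $\partial F$ is the set of vertices of odd degree in $F$.

In a forest, $q\ge1$ edges cover at least $qj+1$ vertices and have total degree $qk$. The number of vertices of degree one is thus at least $2(qj+1)-qk\ge j+1$. So $|\partial F|\ge j+1$ for all nonempty $F$. Applying this to symmetric differences shows that $F\mapsto\partial F$ is injective. Consequently,
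$$
f_V\text{ has no terms of degree at most }j,\qquad |f_V|\le(1+a)^m-1\le\tau. \tag{S.7}
$$

**Step 4: Comparison of moments.** Keep the same conditioning. Construct $\boldsymbol\xi$ from $\mathbf Y$ independently on each component $V$:

- With probability $1/(1+\tau)$, copy the responses on $V$.
- Otherwise, draw fresh signs on $V$ from the density $1-f_V/\tau$, which is nonnegative by (S.7).

The mixture of the two densities is uniform, so $\boldsymbol\xi$ is uniform on $\{-1,1\}^N$. Let $b(S)$ be the number of components that $S$ meets. By (S.7),
$$
E(\xi_S\mid\mathbf Y)=(1+\tau)^{-b(S)}Y_S\quad\text{for }|S|\le j .
$$

For a statistic $T=\sum c_Sy_S$ of order $j$, define $T^{(z)}=\sum z^{b(S)}c_Sy_S$. Then $T(\mathbf Y)=E\{T^{(1+\tau)}(\boldsymbol\xi)\mid\mathbf Y\}$.

For $z\in[0,1]$, the function $T^{(z)}$ is the average of $T$ after each component is resampled uniformly with probability $1-z$. Hence $\|T^{(z)}\|_t\le\|T\|_t$ on $[0,1]$.

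By the extremal property of Chebyshev polynomials, a polynomial of degree at most $j$ that is bounded by one on $[0,1]$ has absolute value at $1+\tau$ at most
$$
\cosh\{j\,\mathrm{arccosh}(1+2\tau)\}\le e^{2j\sqrt\tau}=e^{0.08}<3/e .
$$
Apply this to $z\mapsto E\{T^{(z)}(\boldsymbol\xi)g(\boldsymbol\xi)\}$ for $g$ in the unit ball of the dual of $L^t$. With Jensen's inequality, we obtain
$$
\{E|T(\mathbf Y)|^t\}^{1/t}\le\|T^{(1+\tau)}\|_t\le(3/e)\|T\|_t,\qquad t\ge2 .
$$

By Markov's inequality, the conditional rejection probability of (2.5) is at most $\sum_le^{-t_l}\le\alpha$. The power averaged over $\omega$ is therefore at most $\alpha+2\lambda^2+2/N$. Since $2\lambda^2\le\beta/2$, part (iii) follows from (S.6) for large $n$. ∎

### S5. Proof of Theorem 3

Let $\tau=\beta/10$. By a majority vote, we may assume that $\varphi$ uses $n_1\le C_\beta n$ observations and has both error probabilities at most $\tau^5$. Draw its auxiliary randomization once and for all.

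Arrange $n_1L$ observations in $n_1$ rows of length $L$, where $L>7$ is a constant chosen below. In row $t$, choose a position $i_t$ uniformly at random for training, and round its response to a sign $B_t$ with the same conditional mean. All other observations are held out. Write $h_{ti}=h(\mathbf X_{ti})$.

Let $M_t$ be the conditional rejection probability of $\varphi$ for the following input. Its first $t$ observations are $(\mathbf X_{1i_1},B_1),\dots,(\mathbf X_{ti_t},B_t)$. Each later observation is a uniformly chosen covariate from the corresponding row, with a fair sign. We can write
$$
M_t=M_{t-1}\,r_t(i_t)\{1+g_t(i_t)B_t\},
$$
where $r_t\ge0$, $L^{-1}\sum_ir_t(i)=1$ and $|g_t|\le1$. The functions $r_t$ and $g_t$ are determined by the covariates and the first $t-1$ training steps. Where they are not uniquely defined, take $r_t=1$ and $g_t=0$.

Put
$$
A=L^{-1}\sum_{t,i}g_t(i)h_{ti},\qquad V=L^{-1}\sum_{t,i}g_t(i)^2 .
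$$
For $|z|\le1$, we have $\sqrt{1+z}\le1+z/2-z^2/12$ and $e^z\le1+z+z^2$. So under $(P,h)$, each of
$$
\prod_tr_t(i_t),\qquad e^{-A/2+V/12}\prod_t\sqrt{1+g_t(i_t)B_t},\qquad \exp\Big\{\sum_tg_t(i_t)h_{ti_t}-A-V\Big\}
$$
is the final value of a nonnegative supermartingale started at one.

Also, $EM_0\le\tau^5$ and $\Pr(M_{n_1}\ne1)\le\tau^5$. Thus, with probability at least $1-5\tau$, the three displayed quantities are at most $1/\tau$, $M_0\le\tau^4$, and $M_{n_1}=1$. On this event, $\prod_t\{1+g_t(i_t)B_t\}\ge\tau^{-3}$, and hence
$$
A\ge V/6+\log(1/\tau)\ge1,\qquad \sum_tg_t(i_t)h_{ti_t}\le A+V+\log(1/\tau)\le7A .
$$

Give the held-out observation $(t,i)$ the weight $w_{ti}=g_t(i)$, and use the kernel $\mathbf K=\mathbf w\mathbf w^T$. On the same event,
$$
\mathbf w^T\mathbf h\ge(L-7)A,\qquad|\mathbf w|^2\le LV\le6LA .
$$
So $\mathbf w\neq0$ and $\mathbf w^T\mathbf h\ge R|\mathbf w|$, where $R=(L-7)/\sqrt{6L}$.

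Given the covariates and the training data, the held-out responses are independent. By Hoeffding's inequality, $\mathbf w^T\mathbf Y\ge R|\mathbf w|/2$ except with probability $e^{-R^2/8}$. In that case,
$$
T(\mathbf Y)\ge(R^2/4-1)|\mathbf w|^2 .
$$
By (2.4), the critical value is at most $6C_0t_1|\mathbf w|^2$. Choose $L$ so that $R^2/4-1>6C_0t_1$ and $e^{-R^2/8}\le\beta/2$. The power is then at least $1-\beta$. ∎
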